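\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\real}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\fro}{\mathrm{F}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{im}}

\title{One Long Shortcut Suffices: Linear Convergence of Deep Linear Networks from Almost Every Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The placement of residual connections can change the convergence rate of a deep linear network exponentially. Zhang, Li, He and Giannakis showed that a shortcut around all layers but the last gives linear convergence of gradient flow, provided that the data are whitened and the initialization is small. We remove both assumptions. For every depth, dimension and data set, including rank-deficient ones, gradient flow converges linearly to a global minimum from almost every initialization, at any scale. The same holds for gradient descent with small steps, and for a family of nested topologies containing this shortcut. For small initializations, we also extend the exponential gap from two topologies to a dichotomy that covers every topology with an unbypassed layer. Its upper bound has the optimal exponent and an initialization radius independent of the dimension.
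\end{abstract}

\section{Introduction}
Residual connections~\cite{ResNet} are the standard means of training deep networks, and linear neural networks (LNNs) allow their effect on optimization to be studied exactly. Write $i$:$j$ for a shortcut from the output of layer $i$ to the output of layer $j$, where $0$ denotes the input. Zhang, Li, He and Giannakis~\cite{ANCRe} compared two placements in a $K$-layer LNN trained by gradient flow (GF) on whitened data. With the shortcut $0$:$1$, some small initializations have loss $\Omega(t^{-(K-1)/(K-2)})$. With the shortcut $0$:$K{-}1$, all sufficiently small initializations satisfy $\loss(t)\le\loss(0)e^{-2(1-\lambda)^2t}$, where $\lambda\in(0,1)$.

Their upper bound keeps the bypassed layers small throughout training, so that the last layer does the fitting. For fixed $\lambda$ and $K$, this requires an initialization of size $e^{-\Omega(\loss(0))}$, which is $e^{-\Omega(d)}$ for an orthogonal target in dimension $d$. Two questions remain. Does the shortcut still give linear convergence when all layers are large? Which other topologies are fast? Our contributions are the following.
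\begin{itemize}
\item The main result, Theorem~\ref{thm:global}, proves linear convergence for the $0$:$K{-}1$ shortcut from \emph{almost every} initialization, with \emph{no assumption on the data}. It also covers nested topologies containing this shortcut, and gradient descent (GD).
\item Theorems~\ref{thm:LB} and~\ref{thm:UB} decide which topologies are fast from all small initializations, within a class that includes every topology with an unbypassed layer. Such a topology is fast exactly when some input--output path contains a single layer.
\item The radius in Theorem~\ref{thm:UB} is measured in spectral norm and does not depend on $d$. For orthogonal targets this replaces $e^{-\Omega(d)}$ by a constant.
\end{itemize}

\section{Related work}
\textbf{Plain linear networks.}
Without shortcuts, GF conserves the imbalances $W_kW_k^\top-W_{k+1}^\top W_{k+1}$. For full-rank data this bounds the trajectories, and with two layers almost every trajectory reaches a global minimum~\cite{CLC,Bah}. Deeper networks have non-strict saddles~\cite{Kawaguchi}, and for them the corresponding statement was posed as a conjecture in~\cite{CLC}. Linear rates are known under conditions on the initial loss~\cite{Arora}, the width~\cite{DuHu}, or the imbalances~\cite{Min,Mamun}. At global minima, the worst-case {\L}ojasiewicz exponent is $1-1/(2K)$~\cite{Elhishi}, which corresponds to the rate $t^{-K/(K-1)}$. That paper credits the two-layer value $3/4$ to Josz and Ouyang.

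\textbf{Linear networks with shortcuts.}
Cascaded shortcuts with zero initialization fail on symmetric targets with a negative eigenvalue~\cite{Bartlett}. Convergence can be restored by a zero output layer~\cite{Wu} or by suitable fixed input and output maps~\cite{Zou}. Zhang and Peyr\'e~\cite{ZP} obtain global linear rates for two layers. Their extension to deep residual networks assumes a bound on the residual branches along the trajectory. The shortcut length determines the order of the critical point at the origin~\cite{Li}, and our order $m$ below extends this notion. The closest result to ours is that of~\cite{ANCRe}.

\textbf{Tools.}
A long shortcut destroys the conservation law at its hidden endpoint, so boundedness and generic nondegeneracy need other arguments. Our boundedness criterion follows the method of Kurdyka~\cite{Kurdyka} and is closely related to~\cite{Grandjean}. To verify it we use a telescoping product of gradients, whose plain-network form appears in~\cite{Elhishi}. We treat degenerate minima by combining the gradient conjecture~\cite{KMP}, a blow-up, and saddle avoidance~\cite{Lee}. Rescaling a flow to expose an instability was used for another problem in~\cite{Hou}. The reduction to scalar modes in Theorem~\ref{thm:UB} goes back to~\cite{Saxe}.

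\textbf{Notation.}
For matrices, $\|\cdot\|$ and $\|\cdot\|_\fro$ are the spectral and Frobenius norms, and $^\dagger$ is the pseudoinverse. We write $|\cdot|$ for the Euclidean norm of a vector or a tuple of matrices. For $\theta=(W_1,\dots,W_K)$, put $\|\theta\|:=\max_k\|W_k\|$.

\section{Residual topology and convergence}
\subsection{Linear neural networks with general shortcuts}
Fix $K\ge3$. The network is a directed graph on the nodes $0,\dots,K$. Layer $k$ is an edge from $k-1$ to $k$ carrying $W_k\in\real^{d\times d}$. A \emph{topology} is a set of shortcuts $i$:$j$ with $i<j$, each carrying $p_{ij}I$ for a fixed $p_{ij}>0$. Absent shortcuts have $p_{ij}=0$. The theorems of~\cite{ANCRe} use unit coefficients.

Let $T_{ij}(\theta)$ be the sum, over directed paths from $i$ to $j$, of the products of the edge matrices, with $T_{ii}=I$. The network computes $F:=T_{0K}$. For data $X,Y\in\real^{d\times n}$, the excess loss and its GF are
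\begin{equation}\label{eq:GF}
\loss(\theta):=\tfrac12\|F(\theta)X-Y\|_\fro^2-\min_{Z}\tfrac12\|ZX-Y\|_\fro^2,
\qquad \dot\theta=-\nabla\loss(\theta).
\end{equation}
We abbreviate $\loss(t)=\loss(\theta(t))$. Solutions exist for all $t\ge0$, since $|\theta(t)-\theta(0)|^2\le t\loss(0)$.

The \emph{order} $m$ of a topology is the least positive number of layers on a directed path from $0$ to $K$. Define $r_{ij}\ge0$ by $T_{ij}(0)=r_{ij}I$, and put
\[
\kappa:=\sum_{k=1}^K r_{0,k-1}^2\,r_{kK}^2,\qquad A:=YX^\top-r_{0K}I .
\]
Then $\kappa>0$ if and only if $m=1$. A topology is \emph{separated} if its shortcuts other than $0$:$K$ contain no undirected path from $0$ to $K$. This holds whenever some layer is bypassed by no shortcut.

\subsection{Convergence analysis from small initializations}
We first extend the two bounds of~\cite{ANCRe}. All proofs are in Appendix~\ref{apdx}.

\begin{theorem}[Lower bound for every topology of order at least two]\label{thm:LB}
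Let $XX^\top=I$, $A=0$ and $m\ge2$. Every neighborhood of the origin contains an initialization for which $\loss(t)=\Theta(t^{-m/(m-1)})$ as $t\to\infty$.
\end{theorem}

\begin{theorem}[Dimension-free upper bound]\label{thm:UB}
Fix a topology with $m=1$, its coefficients, $R>0$ and $\lambda\in(0,1)$. There is $\delta>0$, independent of $d$ and $n$, with the following property. Suppose that $XX^\top=I$ and $\|A\|\le R$, and that either the topology is separated or $A$ is symmetric positive semidefinite. Then every initialization with $\|\theta(0)\|\le\delta$ satisfies
\begin{equation}\label{eq:UB}
\loss(t)\le\loss(0)\,e^{-2(1-\lambda)\kappa t},\qquad t\ge0 .
\end{equation}
\end{theorem}

Thus a separated topology converges linearly for all targets and all sufficiently small initializations if and only if $m=1$. No exponent above $2\kappa$ is possible in~\eqref{eq:UB}, because $\dot\loss(0)=-2\kappa\loss(0)$ when $\theta(0)=0$. Separation cannot simply be omitted for general targets, as the cascaded topology shows~\cite{Bartlett}.

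The shortcut $0$:$1$ has $m=K-1$, while $0$:$K{-}1$ has $m=1$ and, with unit coefficient, $\kappa=1$. This recovers both rates of~\cite{ANCRe}. Theorem~\ref{thm:UB} also covers the four-layer topology $\{0\text{:}2,\,2\text{:}3\}$, whose fast convergence was observed numerically there. Independent Gaussian weights of variance $\delta^2/(9d)$ meet its hypothesis with probability at least $1-Ke^{-d/2}$.

\subsection{Convergence analysis from arbitrary initializations}
Call $i$:$j$ \emph{long} if $2\le j-i\le K-1$. The other shortcuts only translate a weight matrix or the labels. Two shortcuts $i$:$j$ and $i'$:$j'$ \emph{cross} if $i<i'<j<j'$. A topology is a \emph{nested forest} if its long shortcuts do not cross, contain no undirected cycle, and contain no undirected path from $0$ to $K$. A nested forest is \emph{anchored} if it contains $0$:$K{-}1$ or $1$:$K$.

The single shortcut $0$:$K{-}1$ is anchored. So are the topology $\{0\text{:}j\}_{j\le K}$, which feeds the input to every layer, and the U-shaped topology $\{i\text{:}K{-}1{-}i\}_{2i<K-1}$. Any cascaded shortcuts $j{-}1$:$j$ may be added to these examples.

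\begin{theorem}[Global upper bound]\label{thm:global}
Let $K\ge3$, and let $d$, $n$, $X$ and $Y$ be arbitrary.
\begin{enumerate}
\item[(i)] For a nested forest, every GF trajectory converges to a critical point.
\item[(ii)] For an anchored topology, there is an open set of initializations, whose complement has Lebesgue measure zero, on which
\[
\loss(t)\le\loss(0)\,e^{-\mu t},\qquad t\ge0,
\]
with $\mu=\mu(\theta(0))>0$. From each such initialization, GD with any sufficiently small step size $\eta$ satisfies $\loss(\theta_s)\le(1-\mu\eta/2)^s\loss(\theta_0)$ for all $s\ge0$.
\item[(iii)] For an anchored topology, every GF trajectory either converges to a strict saddle or satisfies $\loss(t)=O(t^{-2})$.
\end{enumerate}
\end{theorem}

Here a strict saddle is a critical point whose Hessian has a negative eigenvalue. Part (ii) includes rank-deficient targets, which are the ones used in the case study of~\cite{ANCRe}. For these, avoiding saddles is not enough, since some global minima attract trajectories at a sublinear rate. We show that the basins of all such minima form a null set.

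Appendix~\ref{apdx:sharp} shows that the theorem is sharp in three respects. The exceptional set can be nonempty, and $\mu$ cannot be uniform in the initialization. The rate $t^{-2}$ is attained at every depth. Finally, part (i) fails if two shortcuts are allowed to cross.

\section{Conclusion and outlook}
One shortcut around all layers but the last makes linear convergence generic in an LNN of any depth, on any data. Near the origin, the order $m$ decides which separated topologies are uniformly fast. Several questions remain open. We do not classify non-separated topologies of order one for general targets, and Theorem~\ref{thm:global} does not cover cycles of long shortcuts. The coefficients $p_{ij}$ are fixed here, whereas the algorithm of~\cite{ANCRe} learns them. A bound on $\mu$ under standard random initializations would also be useful.

\appendix
\section{Missing proofs}\label{apdx}
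Each theorem is proved first, and its lemmas follow. For $w\in\real^K$, define $g(w)$ by
\[
F(w_1I,\dots,w_KI)=(r_{0K}+g(w))I .
\]
The polynomial $g$ has nonnegative coefficients, and its lowest degree is $m$. In particular, the orthant $w\ge0$ is forward invariant under $\dot w=\nabla g(w)$. When $XX^\top=I$, we have $\loss=\frac12\|E\|_\fro^2$ with $E:=F-r_{0K}I-A$.

\subsection{Proof of Theorem~\ref{thm:LB}}
The subspace $W_k=w_kI$ is invariant. On it, $\loss=\frac d2g^2$ and $\dot w=-g\nabla g$. On the orthant, Euler's identity gives $\langle w,\nabla g\rangle\ge mg$. By Cauchy--Schwarz, the ascent flow $w'=\nabla g$ therefore satisfies, at points of the orthant with $g>0$,
\[
\Big(\log\frac{g}{|w|^m}\Big)'=\frac{|\nabla g|^2}{g}-\frac{m\langle w,\nabla g\rangle}{|w|^2}\ge0 .
\]
Choose $c_0>0$ such that $g(\epsilon\mathbf 1)\ge c_0|\epsilon\mathbf 1|^m$ for all $\epsilon>0$. Given $\delta>0$, consider the compact set
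\[
\mathcal D:=\{w\ge0:\ |w|\le\delta,\ g(w)\ge c_0|w|^m\}.
\]
For small $\epsilon$, the ascent orbit of $\epsilon\mathbf 1$ stays in $\mathcal D$ until it reaches $|w|=\delta$. It does so in finite time, since $\langle w,\nabla g\rangle\ge mc_0|w|^m$ on $\mathcal D$. This time tends to infinity as $\epsilon\to0$, because $\nabla g(0)=0$. Let $w_0$ be a limit point of the hitting points. By continuous dependence, the whole forward orbit of $w_0$ under $-\nabla g$ lies in $\mathcal D\setminus\{0\}$.

GF from $w_0$ is a positive time change of this orbit. On $\mathcal D$ we have $g\asymp|w|^m$ and $mg/|w|\le|\nabla g|\le C|w|^{m-1}$. Hence $-\dot g=g|\nabla g|^2\asymp g^{3-2/m}$. Integration gives $g^{-(2-2/m)}\asymp1+t$, so $\loss(t)\asymp(1+t)^{-m/(m-1)}$. \qed

\subsection{Proof of Theorem~\ref{thm:UB}}
\emph{Reduction to a diagonal target.}
Write a singular value decomposition $A=U\Sigma V^\top$, with $U=V$ in the positive semidefinite case. Set $Q_j=U$ if node $j$ is joined to $K$ by an undirected path of shortcuts other than $0$:$K$, and $Q_j=V$ otherwise. In both cases $Q_K=U$, $Q_0=V$, and $Q_i=Q_j$ for every shortcut other than $0$:$K$. The map $W_k\mapsto Q_k^\top W_kQ_{k-1}$ preserves $|\theta|$ and $\|\theta\|$, and sends $F-r_{0K}I$ to $U^\top(F-r_{0K}I)V$. We may thus assume that $A$ is diagonal with entries in $[0,R]$.

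Since $\nabla_{W_k}\loss=T_{kK}^\top ET_{0,k-1}^\top$, the residual obeys
\[
\dot E=-\mathcal K_\theta(E),\qquad
\mathcal K_\theta(E):=\sum_{k}T_{kK}T_{kK}^\top\,E\,T_{0,k-1}^\top T_{0,k-1}.
\]
Note that $\mathcal K_0=\kappa\,\mathrm{Id}$.

\emph{The trajectory from zero.}
Let $\bar\theta(t)$ start at $0$. It stays diagonal, and the mode with target $\sigma$ solves $\dot w=e\nabla g(w)$, where $e=\sigma-g(w)$. As $\dot e=-|\nabla g|^2e$, we have $e\ge0$. Hence $w\ge0$ and $|\nabla g(w)|^2\ge|\nabla g(0)|^2=\kappa$. It follows that $e(t)\le R\exp(-\kappa t)$ and $|\dot w|\le-\dot e/\sqrt\kappa$. So $\bar\theta(t)$ tends to a point $\bar\theta_\infty$ of zero loss, and
\begin{equation}\label{eq:ref}
\|\bar\theta(t)\|\le R/\sqrt\kappa,\qquad \|\bar\theta(t)-\bar\theta_\infty\|\le Re^{-\kappa t}/\sqrt\kappa .
\end{equation}
On this curve and at its limit, each $T_{ij}$ is diagonal with entries at least $r_{ij}$. There $\mathcal K_\theta$ multiplies each entry of $E$ by a number at least $\kappa$.

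\emph{Perturbation.}
On the ball $\|\theta\|\le R/\sqrt\kappa+1$, submultiplicativity gives a constant $C$, independent of $d$, with the following properties. The maps $E$ and $\nabla\loss$ are $C$-Lipschitz for $\|\cdot\|$, and $\|\nabla\loss\|\le C\|E\|$. Moreover, $\mathcal K_\theta-\mathcal K_{\theta'}$ has norm at most $C\|\theta-\theta'\|$ as an operator for both the spectral and the Frobenius norm. Let $\nu$ be the constant of Lemma~\ref{lem:schur} for $\mathcal K_{\bar\theta_\infty}$. Choose $\epsilon,\epsilon'\in(0,1)$ with
\[
C\epsilon\le\lambda\kappa,\qquad \nu C\epsilon\le\kappa/4,\qquad \epsilon'(1+4\nu C^2/\kappa)<\epsilon .
\]
Choose $t_0\ge0$ with $Re^{-\kappa t_0}/\sqrt\kappa\le\epsilon'/2$, and set $\delta:=\epsilon'e^{-Ct_0}/2$.

Gr\"onwall's inequality gives $\|\theta(t)-\bar\theta(t)\|\le\epsilon'/2$ for $t\le t_0$. By~\eqref{eq:ref}, $\|\theta(t_0)-\bar\theta_\infty\|\le\epsilon'$, so $\|E(t_0)\|\le C\epsilon'$. After $t_0$, as long as $\|\theta(t)-\bar\theta_\infty\|\le\epsilon$, Duhamel's formula, Lemma~\ref{lem:schur} and Gr\"onwall's inequality give
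\[
\|E(t)\|\le\nu C\epsilon'e^{-\kappa(t-t_0)/4}.
\]
The distance traveled after $t_0$ is then at most $4\nu C^2\epsilon'/\kappa$, so $\theta(t)$ never leaves the $\epsilon$-ball around $\bar\theta_\infty$. At all times, therefore, $\theta(t)$ is within $\epsilon$ of $\bar\theta(t)$ or of $\bar\theta_\infty$. This gives $\dot\loss=-\langle E,\mathcal K_\theta E\rangle\le-2(1-\lambda)\kappa\loss$. \qed

\begin{lemma}\label{lem:schur}
Let $\mathcal K(E)=\sum_{k=1}^KP_kEP_k'$, where $P_k,P_k'$ are diagonal with entries in $[0,b]$. Suppose $\sum_kP_k[i,i]P_k'[j,j]\ge\kappa$ for all $i,j$. Then $\|e^{-t\mathcal K}E\|\le\nu e^{-\kappa t/2}\|E\|$ for $t\ge0$, where $\nu$ depends only on $K$, $b$ and $\kappa$.
\end{lemma}
\begin{proof}
Partition $\{1,\dots,d\}$ into groups on which each of the $2K$ diagonals varies by at most $\kappa/(4Kb)$. The number $\nu_0$ of groups can be bounded in terms of $K,b,\kappa$. The operator $\mathcal K$ acts separately on the resulting $\nu_0^2$ blocks of $E$. On each block it is a scalar at least $\kappa$, plus an operator of norm at most $\kappa/2$ for the spectral norm. Summing over the blocks gives the claim with $\nu=\nu_0^2$.
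\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}
Besides basic semialgebraic geometry~\cite{BCR}, we use four published facts.
\begin{enumerate}
\item[(F1)] A bounded GF trajectory of a real analytic function converges to a critical point~\cite{Loj}.
\item[(F2)] If such a trajectory is nonconstant and has limit $\theta_\infty$, then $(\theta(t)-\theta_\infty)/|\theta(t)-\theta_\infty|$ converges~\cite{KMP}.
\item[(F3)] For a $C^2$ vector field on a manifold, consider the equilibria at which the linearization has an eigenvalue with positive real part. The points whose orbits converge to one of them form a null set. This is the standard consequence of the center-stable manifold theorem~\cite[Theorem~III.7]{Shub}; see~\cite{Lee,Bah}.
\item[(F4)] Suppose that the linearization of a smooth vector field at an equilibrium has no eigenvalue with positive real part. For every finite $r$, there are local $C^r$ coordinates $(\xi,v)$, centered there, in which $\dot\xi=f(\xi)$ and $\dot v=H(\xi,v)v$. The spectrum of $Df(0)$ lies on the imaginary axis, and that of $H(0,0)$ lies in the open left half-plane. This is the reduction theorem of~\cite[Chapter~5]{SSTC}.
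\end{enumerate}

Absorb each shortcut $j{-}1$:$j$ into $W_j$ by a translation, and absorb $0$:$K$ into $Y$. From now on all shortcuts are long. The case $X=0$ is trivial. Otherwise a thin singular value decomposition of $X$ gives
\begin{equation}\label{eq:reduced}
\loss=\tfrac12\|FD-B\|_\fro^2,\qquad D\text{ of full column rank}.
\end{equation}
Part (i) follows from Lemmas~\ref{lem:angle} and~\ref{lem:bounded} and (F1).

For parts (ii) and (iii), transposing all matrices and reversing the layers exchanges the two anchors. We may thus assume that $0$:$K{-}1$ is present, if we allow the data to multiply $F$ on either side. No shortcut enters $K$, since it would cross the anchor. Hence it suffices to treat
\begin{equation}\label{eq:anchored}
\loss=\tfrac12\|PN-B\|_\fro^2,\qquad P:=D'W_K,\quad N:=MD,\quad M:=T_{0,K-1},
\end{equation}
where $D'$ has full row rank and $D$ has full column rank.

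Call a zero of $\loss$ \emph{regular} if $|\nabla\loss|^2\ge\mu\loss$ near it for some $\mu>0$, and \emph{singular} otherwise. By Lemma~\ref{lem:saddle}, the limit of a trajectory is a strict saddle or a zero of $\loss$. In the second case Lemma~\ref{lem:loj} gives $\dot\loss\le-c\loss^{3/2}$ for large $t$. This proves (iii). By (F3) and Lemma~\ref{lem:null}, almost every trajectory converges to a regular zero.

Fix such a trajectory. Its closure is compact, and $\nabla\loss$ vanishes on it only at the regular limit. On a compact neighborhood $\mathcal V$ of the closure we therefore have
\[
\mu\loss\le|\nabla\loss|^2\le C\loss
\]
for some $\mu,C>0$. The upper bound holds because $\loss$ is a sum of squares. Hence $\loss(t)\le\loss(0)e^{-\mu t}$. An orbit starting at $\theta$ travels at most $2\sqrt{\loss(\theta)/\mu}$ while it stays in $\mathcal V$. So every orbit that comes close enough to the limit remains in the interior of $\mathcal V$ and converges to a regular zero. By continuous dependence, the set of such initializations is open.

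For small $\eta$, a GD step from a point of $\mathcal V$ decreases $\loss$ by at least $\frac\eta2|\nabla\loss|^2\ge\frac{\mu\eta}2\loss$. The total length of the steps from $\theta_s$ onward is then at most $4\sqrt{C\loss(\theta_s)}/\mu$, as long as they start in $\mathcal V$. As $\eta\to0$, GD follows GF uniformly on bounded time intervals. For small $\eta$ it thus stays in $\mathcal V$ until it is close enough to the limit for this length bound to keep it in $\mathcal V$ forever. This proves (ii). \qed

\subsubsection*{Boundedness of trajectories}
We use a matrix form of Kirchhoff's current law. Fix a last node $\ell$ and a matrix $\Lambda$, and put $\Gamma_{ij}:=T_{0i}\Lambda T_{j\ell}$ for $i\le j\le\ell$. Splitting paths at their last or first edge gives
\begin{equation}\label{eq:kirchhoff}
\begin{aligned}
\Gamma_{jj}&=W_j\Gamma_{j-1,j}+\sum_{i<j}p_{ij}\Gamma_{ij} &&(0<j\le\ell),\\
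\Gamma_{jj}&=\Gamma_{j,j+1}W_{j+1}+\sum_{j<l\le\ell}p_{jl}\Gamma_{jl} &&(0\le j<\ell).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:angle}
Consider a nested forest with loss~\eqref{eq:reduced}. Along every sequence with $|\theta|\to\infty$, $\loss(\theta)$ bounded and $\nabla\loss(\theta)\ne0$,
\[
\chi(\theta):=\frac{\langle\theta,\nabla\loss(\theta)\rangle}{|\theta|\,|\nabla\loss(\theta)|}\longrightarrow0 .
\]
\end{lemma}
\begin{proof}
We suppress the sequence index and mark limits by hats. It suffices to find, in any such sequence, a subsequence with $\chi\to0$. Take $\ell=K$ and
\[
\Lambda:=\frac{D(FD-B)^\top}{|\theta|\,|\nabla\loss|},
\qquad\text{so that}\qquad
\Gamma_{k-1,k}=\frac{(\nabla_{W_k}\loss)^\top}{|\theta|\,|\nabla\loss|}.
\]
Then $\Gamma_{k-1,k}\to0$, the matrices $W_k\Gamma_{k-1,k}$ and $\Gamma_{k-1,k}W_k$ are bounded, and
\begin{equation}\label{eq:chi}
\chi=\sum_k\tr(W_k\Gamma_{k-1,k}).
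\end{equation}
By~\eqref{eq:kirchhoff}, $\sum_ip_{ij}\Gamma_{ij}-\sum_lp_{jl}\Gamma_{jl}$ is bounded at every node $0<j<K$. Each tree of shortcuts contains at most one of $0$ and $K$. Root it at that node if there is one, and anywhere otherwise. Removing non-root leaves one at a time shows that $\Gamma_{ij}$ is bounded for every shortcut $i$:$j$.

\emph{Blocks.} Since shortcuts do not cross, the network is built from single layers by two operations. One joins two consecutive blocks in series. The other adds a shortcut between the two ends of a block. Fix such a construction. Every edge at an interior node of a block belongs to that block. For a block from $i$ to $j$, let $T$ be the matrix it computes, and put
\[
\Gamma:=\Gamma_{ij},\qquad O:=T\Gamma,\qquad O':=\Gamma T .
\]
If block $1$ is followed by block $2$, their series block has $T=T_2T_1$, $\Gamma_1=\Gamma T_2$ and $\Gamma_2=T_1\Gamma$. Hence
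\begin{equation}\label{eq:series}
O=O_2,\qquad O_2'=O_1,\qquad O'=O_1',\qquad \Gamma_1\Gamma_2=\Gamma O .
\end{equation}
Adding a shortcut with coefficient $p$ keeps $\Gamma$, and adds the bounded matrix $p\Gamma$ to $O$ and $O'$. By induction, all $O$ and $O'$ are bounded. Pass to a subsequence along which they converge, as do the $\Gamma_{ij}$ of all shortcuts. The matrix $\Gamma$ of a series block may be unbounded.

The matrices $O$ and $O'$ have the same characteristic polynomial. Fix $\epsilon>0$ below the moduli of all nonzero eigenvalues of all $\hat O$. Let $\Pi$ and $\Pi'$ be the spectral projectors of $O$ and $O'$ for the eigenvalues of modulus greater than $\epsilon$. They converge to the spectral projectors of $\hat O$ and $\hat O'$ for the nonzero eigenvalues. The ranges $\mathcal E$ and $\mathcal E'$ of these limits have equal dimension. From $\Gamma O=O'\Gamma$ we obtain
\[
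Z:=\Gamma\Pi=\Pi'\Gamma .
\]

\emph{Claim.} For every block, $Z$ converges, and hence $\hat Z$ maps $\mathcal E$ into $\mathcal E'$. If the block contains a layer whose $\hat O$ is not nilpotent, then $\hat Z$ is not injective on $\mathcal E$.

For a single layer, $Z\to0$, and $\mathcal E\neq0$ when $\hat O$ is not nilpotent.

For a series block, \eqref{eq:series} gives $\Pi=\Pi_2$ and $\Pi_1=\Pi_2'$. Therefore
\[
Z_1Z_2=\Gamma_1\Gamma_2\Pi=Z\tilde O,\qquad \tilde O:=O\Pi+I-\Pi .
\]
The limit of $\tilde O$ is invertible and preserves $\mathcal E$, so $Z$ converges. The product $\hat Z_1\hat Z_2$ acts as
\[
\mathcal E=\mathcal E_2\longrightarrow\mathcal E_2'=\mathcal E_1\longrightarrow\mathcal E_1'
\]
between spaces of equal dimension. If either factor is not injective, neither is the product, and neither is $\hat Z$ on $\mathcal E$.

Now add a shortcut to a block, and mark the new block by $+$. Here $\Gamma$ converges, so $Z^+=\Gamma\Pi^+$ converges. Suppose $\hat Z$ is not injective on $\mathcal E$, that is, $\mathcal N:=\mathcal E\cap\ker\hat\Gamma\ne0$. The identity $\hat\Gamma\hat O=\hat O'\hat\Gamma$ shows that $\hat O$ preserves $\mathcal N$. It is invertible there because $\mathcal N\subset\mathcal E$. As $\hat O^+=\hat O+p\hat\Gamma$ agrees with $\hat O$ on $\mathcal N$, we get $\mathcal N\subset\mathcal E^+$ and $\hat Z^+\mathcal N=0$. This proves the claim.

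For the whole network, $T=F$ and $\Gamma=\Lambda$, whose range lies in $\im D$. Thus $O\Pi=(FD)D^\dagger Z$. The matrix $FD$ is bounded because $\loss$ is. So if $x\in\mathcal E$ and $\hat Zx=0$, then $\hat Ox=0$, which forces $x=0$. By the claim, $\hat O$ is nilpotent for every layer. Now~\eqref{eq:chi} gives $\chi\to0$.
\end{proof}

\begin{lemma}\label{lem:bounded}
If a nonnegative polynomial $\loss$ satisfies the conclusion of Lemma~\ref{lem:angle}, then all its GF trajectories are bounded.
\end{lemma}
\begin{proof}
Take a nonconstant trajectory and put $f:=\loss-\lim_{t\to\infty}\loss(t)$, which is positive along it. A polynomial has finitely many critical values, so $\nabla f\ne0$ on $\{f=v\}$ for small $v>0$. Define
\[
\psi(\theta):=\frac{f(\theta)\,|\chi(\theta)|}{|\theta|\,|\nabla f(\theta)|},\qquad
\phi(v):=\sup\{\min(1,\psi(\theta)):\ f(\theta)=v,\ |\theta|\ge1\},
\]
with $\sup\emptyset=0$. The function $\phi$ is semialgebraic, so it has a limit as $v\downarrow0$.

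Suppose this limit is positive. Semialgebraic choice gives a curve $\gamma(v)$ with $f(\gamma(v))=v$, $|\gamma(v)|\ge1$ and $\psi(\gamma(v))\ge c>0$. For small $v$ it is a convergent Puiseux series. Since $1=\langle\nabla f,\gamma'\rangle$,
\[
\psi(\gamma(v))\le|\chi(\gamma(v))|\cdot\frac{v|\gamma'(v)|}{|\gamma(v)|}.
\]
If $\gamma$ stays bounded as $v\downarrow0$, the second factor tends to zero. Otherwise $|\gamma|\to\infty$, the second factor is bounded, and the first tends to zero by hypothesis. Both cases contradict $\psi\ge c$.

Hence $\phi(v)\to0$, and so $\phi(v)\le v^\alpha$ for some $\alpha>0$ and all small $v$. For large $t$, whenever $|\theta(t)|\ge1$,
\[
\Big|\frac{d}{dt}\log|\theta|\Big|=\psi\,\frac{|\nabla f|^2}{f}\le-f^{\alpha-1}\dot f .
\]
The right side is integrable in time, so $\log\max(1,|\theta|)$ is bounded.
\end{proof}

\subsubsection*{Critical points of anchored networks}
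The remaining lemmas concern the loss~\eqref{eq:anchored}.

\begin{lemma}\label{lem:onto}
At every $\theta$ and for every $\Delta\in\real^{d\times d}$, there are a variation $\xi$ of $(W_1,\dots,W_{K-1})$ and a matrix $S$ such that $dM(\xi)=\Delta+SM$.
\end{lemma}
\begin{proof}
Suppose $\tr(\Lambda\,\cdot)$ annihilates every $dM(\xi)$ and every $SM$. We must show that $\Lambda=0$. Use~\eqref{eq:kirchhoff} with $\ell=K-1$. The two assumptions say that $\Gamma_{k-1,k}=0$ for all $k\le\ell$, and that $\Gamma_{\ell\ell}=M\Lambda=0$. Hence $\sum_ip_{ij}\Gamma_{ij}=\sum_lp_{jl}\Gamma_{jl}$ at every node $0<j\le\ell$. Removing leaves other than $0$ from the forest shows that $\Gamma_{ij}=0$ for every shortcut. For the anchor, this reads $\Lambda=\Gamma_{0\ell}=0$.
\end{proof}

\begin{lemma}\label{lem:saddle}
Every critical point with $\loss>0$ is a strict saddle.
\end{lemma}
\begin{proof}
The matrix $G:=D'^\top(PN-B)D^\top$ is nonzero. Criticality gives $GM^\top=0$ and $\langle W_K^\top G,dM(\xi)\rangle=0$ for all $\xi$. The first identity also gives $\langle W_K^\top G,SM\rangle=0$ for all $S$. By Lemma~\ref{lem:onto}, $W_K^\top G=0$. So $W_K$ has a unit null vector $z$.

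Choose vectors $u,v$ with $u^\top Gv<0$, and choose $\xi,S$ with $dM(\xi)=zv^\top+SM$. Vary $W_K$ in the direction $\epsilon uz^\top-W_KS$ and the other layers in the direction $\xi$. The first derivative of $F=W_KM$ is $\epsilon uz^\top M$. Since $W_K^\top G=0$ and $GM^\top=0$, the second derivative of $\loss$ is
\[
\epsilon^2\|D'uz^\top MD\|_\fro^2+2\epsilon\,u^\top Gv .
\]
This is negative for small $\epsilon>0$.
\end{proof}

\begin{lemma}\label{lem:chart}
Every zero $\theta_*$ of $\loss$ is the center of an analytic chart $(y,a,b,u)$, where $a$ and $b$ are matrices, in which
\begin{equation}\label{eq:normal}
\loss=\tfrac12|y|^2+Q_\theta(ab).
\end{equation}
Here $Q_\theta$ is a positive definite quadratic form depending analytically on $\theta$, and some coordinate blocks may be empty. Every zero in the chart at which $P$ and $N$ have the same ranks as at $\theta_*$ satisfies $(y,a,b)=0$.
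\end{lemma}
\begin{proof}
Split $\real^d=H_1\oplus H_2\oplus H_3\oplus H_4$ so that $\im N_*=H_1\oplus H_2$ and $\ker P_*=H_2\oplus H_4$. In suitable bases, not necessarily orthogonal,
\[
P_*=\begin{pmatrix}I&0&0&0\\0&0&I&0\\0&0&0&0\end{pmatrix},\qquad
N_*=\begin{pmatrix}I&0&0\\0&I&0\\0&0&0\\0&0&0\end{pmatrix},\qquad B=P_*N_* .
\]
Let $P_+$ consist of the first two block rows of $P$, and $P_0$ of the last. Let $N_+$ consist of the first two block columns of $N$, and $N_0$ of the last. Write $\iota_3,\iota_4,\iota_{13}$ for the inclusions of $H_3$, $H_4$ and $H_1\oplus H_3$. Near $\theta_*$ put
\[
J:=\iota_4-\iota_{13}(P_+\iota_{13})^{-1}P_+\iota_4,\qquad\text{so that}\quad P_+J=0 .
\]
The matrix $[N_+,\iota_3,J]$ is the identity at $\theta_*$. We can therefore define analytic functions $\beta,\gamma,b,a$ by
\[
N_0=N_+\beta+\iota_3\gamma+Jb,\qquad a:=P_0J .
\]
With $B_+:=P_{+*}N_{+*}$, three blocks of $PN-B$ are
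\[
y_1:=P_+N_+-B_+,\qquad y_2:=P_+N_0,\qquad y_3:=P_0N_+ .
\]
The fourth is $P_0N_0=y_3\beta+P_0\iota_3\gamma+ab$. Also $y_2=(B_++y_1)\beta+P_+\iota_3\gamma$. The second block row of $B_+$ vanishes, and that of $P_+\iota_3$ is invertible. So $\gamma$ is linear in $(y_1,y_2)$ with analytic coefficients. Writing $y=(y_1,y_2,y_3)$, we conclude that $PN-B$ is the image of $(y,ab)$ under an invertible linear map that is analytic in $\theta$.

Next, the differentials of $y,a,b$ are independent at $\theta_*$. Indeed, $(dy_2,db)$ consists of block rows $1,3,4$ of $dN_0$. Since $N_{0*}=0$ and $D$ has full column rank, Lemma~\ref{lem:onto} lets us prescribe $dN_0$ using the first $K-1$ layers. We can then prescribe $dP$ using $W_K$. Now $(dy_3,da)$ consists of block columns $1,2,4$ of $dP_0$, and $dy_1=dP_+N_{+*}+P_{+*}dN_+$ can be given any value through $dP_+$.

Thus $\loss$ is a positive definite quadratic form in $(y,ab)$ with analytic coefficients. A block Cholesky factorization gives $\loss=\frac12|R_1y+R_2(ab)|^2+Q_\theta(ab)$, where the linear maps $R_1,R_2$ are analytic in $\theta$ and $R_1$ is invertible. Rename $R_1y+R_2(ab)$ as $y$. The differentials remain independent, and we complete $(y,a,b)$ to a chart by further coordinates $u$.

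At a zero of $\loss$ we have $y=0$. If the rank of $N$ is unchanged, then $\im N_0\subset\im N_+$, so $b=0$. If the rank of $P$ is unchanged, then the rows of $P_0$ are combinations of those of $P_+$, so $a=0$.
\end{proof}

\begin{lemma}\label{lem:loj}
Near every zero of $\loss$, we have $|\nabla\loss|\ge c\loss^{3/4}$ for some $c>0$.
\end{lemma}
\begin{proof}
Work in the chart~\eqref{eq:normal} and put $\epsilon:=\|ab\|^{1/2}$. If $\epsilon=0$, let $a'=0$ and $b'=0$. Otherwise let $\Pi$ project orthogonally onto the left singular vectors of $b$ with singular value above $\epsilon$, and put
\[
a':=a\Pi=(ab)b^\dagger\Pi,\qquad b':=(I-\Pi)b .
\]
Then $\|a'\|,\|b'\|\le\epsilon$ and $a'b+ab'=ab$. The tangent vector $\xi=(y,a',b',0)$ has length $O(\loss^{1/4})$, and $d\loss(\xi)=2\loss+O(|\xi|\loss)$. Near the center this is at least $\loss$, which proves the claim.
\end{proof}

\subsubsection*{Avoidance of singular minima}
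\begin{lemma}\label{lem:null}
The initializations from which GF converges to a singular zero form a null set.
\end{lemma}
\begin{proof}
Let $\theta_*$ be a singular zero. In its chart write $z=(a,b)$ and $x=(z,u)$. The product $ab$ is not identically zero, since otherwise $\loss=\frac12|y|^2$ and $\theta_*$ would be regular. We will find a neighborhood $\mathcal U$ of $\theta_*$ for which
\[
\mathcal B:=\{\theta:\text{ the forward orbit stays in }\mathcal U\text{ and has a limit in }\mathcal U\cap\{y=0,\ z=0\}\}
\]
is null.

This suffices. Group the singular zeros by the ranks of $P$ and $N$. Each group is covered by countably many such neighborhoods centered in that group. By the last assertion of Lemma~\ref{lem:chart}, an orbit converging to a singular zero lies in one of the corresponding sets $\mathcal B$ at some integer time. Finally, preimages of null sets under the time-$t$ map of GF are null.

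\emph{Step 1: reduction to a center manifold.}
The Hessian at $\theta_*$ is positive semidefinite with kernel $\{dy=0\}$. Apply (F4) with $r=6$. The locally invariant manifold $\mathcal C:=\{v=0\}$ is a graph $y=h(x)$ with $h(0)=0$ and $Dh(0)=0$. Take $\mathcal U$ to be a small product neighborhood in the coordinates $(\xi,v)$. All equilibria in $\mathcal U$ lie on $\mathcal C$, because $H$ is invertible there. If $(\xi(t),v(t))$ is an orbit in $\mathcal B$, then $(\xi(t),0)$ is also an orbit, with the same limit. By Fubini's theorem, it suffices to show that $\mathcal B\cap\mathcal C$ is null in $\mathcal C$.

\emph{Step 2: the flow on $\mathcal C$.}
In the chart, GF reads $(\dot y,\dot x)=-\mathsf G\,(\partial_y\loss,\partial_x\loss)$, where $\mathsf G(y,x)$ is analytic, symmetric and positive definite. Let $q_u(z)$ be $Q_\theta(ab)$ with the coefficients of $Q_\theta$ frozen at $(y,z)=0$. This is a homogeneous quartic in $z$. Uniformly in $u$,
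\[
\partial_y\loss=y+O(|z|^4),\qquad \partial_u\loss=O(|z|^4),\qquad
\partial_z\loss=\nabla q_u(z)+O\big((|y|+|z|)|z|^3\big).
\]
On $\mathcal C$, the invariance relation $\dot y=Dh\,\dot x$ becomes
\begin{equation}\label{eq:tangent}
(\mathsf G_{yy}-Dh\,\mathsf G_{xy})\,\partial_y\loss=-(\mathsf G_{yx}-Dh\,\mathsf G_{xx})\,\partial_x\loss .
\end{equation}
The matrix on the left is invertible near $\theta_*$. Hence $h=O(|z|^3)$. In particular, $Dh$ vanishes on $z=0$, so $Dh=O(|z|)$. Substituting~\eqref{eq:tangent} into the equation for $\dot x$ gives
\begin{equation}\label{eq:center}
\dot z=-\Omega_u\nabla q_u(z)+O(|z|^4),\qquad \dot u=O(|z|^3).
\end{equation}
Here $\Omega_u$ is the $zz$ block of the Schur complement $\mathsf G_{xx}-\mathsf G_{xy}\mathsf G_{yy}^{-1}\mathsf G_{yx}$ at $(y,z)=0$. It is symmetric and positive definite.

\emph{Step 3: the direction of approach.}
The points of $\mathcal C$ with $z=0$ are equilibria and form a null subset of $\mathcal C$. Consider any other orbit in $\mathcal B\cap\mathcal C$, with limit $\theta_\infty$. Along it $z\ne0$. By Lemma~\ref{lem:loj}, its length after time $t$ is at most $C\loss(t)^{1/4}$. Since $y=O(|z|^3)$ on $\mathcal C$, we obtain
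\[
|z|^4\le C_1|\theta-\theta_\infty|^4\le C_2\loss\le C_3\big(|z|^6+\|ab\|^2\big)\le C_4|z|^4 .
\]
Thus $|z|\asymp|\theta-\theta_\infty|$ and $\|ab\|\ge c|z|^2$ for large $t$. By (F2), $z/|\theta-\theta_\infty|$ converges, and its limit is nonzero. Hence $z/|z|$ converges to some $\omega_\infty=(a_\infty,b_\infty)$, and $a_\infty b_\infty\ne0$.

\emph{Step 4: this direction is unstable.}
Write $z=\rho\omega$ with $|\omega|=1$, and change time by $d\tau=\rho^2dt$. Put $\Phi:=\dot z/\rho^3$ and $\Psi:=\dot u/\rho^3$. By~\eqref{eq:center} and Taylor's formula, these extend as $C^2$ functions of $(\rho,\omega,u)$ across $\rho=0$. The flow becomes
\begin{equation}\label{eq:blowup}
\rho'=\rho\langle\omega,\Phi\rangle,\qquad
\omega'=\Phi-\langle\omega,\Phi\rangle\omega,\qquad u'=\rho\Psi,
\end{equation}
with $\Phi=-\Omega_u\nabla q_u(\omega)$ at $\rho=0$. Along our orbit $\rho\to0$ and $\rho'=O(\rho)$, so $\tau\to\infty$. Its limit $(0,\omega_\infty,u_\infty)$ is therefore an equilibrium of~\eqref{eq:blowup}.

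Put $q=q_{u_\infty}$ and $\zeta(z)=\langle z,\Omega_{u_\infty}^{-1}z\rangle$. The sphere $\{\rho=0,\ u=u_\infty\}$ is invariant. On it, \eqref{eq:blowup} is the radial projection of the negative gradient of $q$ for the inner product defined by $\zeta$. Identify the sphere radially with the ellipsoid $\{\zeta=1\}$. By homogeneity, the field becomes a positive smooth multiple of the negative Riemannian gradient of $q$ on that ellipsoid. In particular, $\omega_\infty$ is a critical point of the scale-invariant function $q/\zeta^2$.

Along the curve $z_s=(e^sa_\infty,e^{-s}b_\infty)$, the value of $q$ is constant and positive. On the other hand,
\[
\zeta(z_s)=c_+e^{2s}+c_-e^{-2s}+c_0,\qquad c_+,c_->0 .
\]
At $s=0$, criticality forces $\partial_s\zeta=0$. Hence
\[
\partial_s^2\big(q/\zeta^2\big)=-2q\,\zeta^{-3}\,\partial_s^2\zeta<0 .
\]
So the Riemannian Hessian of $q$ on the ellipsoid has a negative eigenvalue. The linearization of~\eqref{eq:blowup} then has a positive eigenvalue, with eigenvector tangent to the invariant sphere.

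We have shown that every orbit of Step 3 converges to an equilibrium of~\eqref{eq:blowup} of the kind described in (F3). Polar coordinates are a diffeomorphism on $\rho>0$, so $\mathcal B\cap\mathcal C$ is null in $\mathcal C$.
\end{proof}

\subsection{Sharpness of Theorem~\ref{thm:global}}\label{apdx:sharp}
All examples have $d=n=1$, $X=1$ and unit coefficients.

\emph{The exceptional set.}
For the shortcut $0$:$K{-}1$, we have $F=w_K(1+w_{K-1}\cdots w_1)$. Let $w_*$ satisfy $w_K=0$ and $w_{K-1}\cdots w_1=-1$. Then $F(w_*)=0$ and $\nabla F(w_*)=0$. If $Y\ne0$, this is a critical point of positive loss. Moreover, any valid $\mu$ is at most $|\nabla\loss|^2/\loss$ at the initialization, and this ratio tends to zero near $w_*$.

\emph{The rate $t^{-2}$.}
Take $Y=0$ in the same network. The Hessian of $F$ at $w_*$ has exactly one positive eigenvalue. The strong stable manifold of $-\nabla F$ at $w_*$ is a curve tangent to its eigenvector, so $F\asymp|w-w_*|^2\asymp|\nabla F|^2$ along it. GF follows this curve with $-\dot F=F|\nabla F|^2\asymp F^2$. Hence $\loss(t)=\Theta(t^{-2})$.

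\emph{Crossing shortcuts.}
Take $K=3$, the shortcuts $0$:$2$ and $1$:$3$, and $Y=-1$. This topology meets every condition for a nested forest except that its shortcuts cross. Here $F=w_1+w_3+w_1w_2w_3$. On the invariant plane $w_1=w_3=a$, $w_2=-b$, it equals $2a-a^2b$, a rescaling of Broughton's polynomial~\cite{Broughton}. With $c=ab$, the flow of $-\nabla F$ is
\[
b'=c^2/b^2,\qquad c'=b(c-1)+c^3/b^3 .
\]
This field points strictly out of the strip $\{b\ge1,\ \frac12\le c\le1\}$ on both sides $c=\frac12$ and $c=1$. The points of the segment $b=1$ that exit through the two sides form disjoint, nonempty, relatively open sets. By connectedness, some orbit never exits. Along it $F=a(2-c)>0$, so GF follows it with speed multiplied by $F+1>1$. Then $\dot b\ge1/(4b^2)$, and the trajectory is unbounded.

\end{document}
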